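\documentclass[11pt, oneside]{article}
\usepackage{amssymb,amsmath,amsthm,indentfirst}

\def\IR{{\mathbb R}}
\def\E{{\bf E}}
\def\X{\mathcal{X}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\Leb{{\rm Leb}}
\def\dist{{\rm dist}}
\def\tmix{t_{\rm mix}}

\begin{document}

\centerline{\Large\bf The Mixing Threshold of Attractive-Repulsive}
\smallskip
\centerline{\Large\bf MCMC Algorithms}
\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\bigskip
\begin{quote}
\noindent{\bf Abstract:}
We study the componentwise Metropolis algorithm for $n$ particles which are attracted to the origin and repel each other with energy $c_2/|x_i-x_j|$. Jiang et al.\ bounded its convergence rate for three particles in a square. We give an explicit bound for every $n$, and then find the exact exponent at which polynomial-time convergence breaks down. If $c_2=n^{-b}$, the mixing time is $O(n^5)$ for $b>a$, and at least $\exp(cn^{a-b})$ for $b<a$. The exponent $a\approx0.771$ is determined by the electrostatic singularity at a corner of the square. On the whole plane, we prove that a version of the algorithm is uniformly ergodic for every $n$, with polynomial mixing time for interaction strengths up to order $1/\log^2n$.
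\end{quote}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is the standard way to simulate interacting particles, so it is important to know how its running time grows with their number. This is difficult when the interaction is both singular and long-range. In this paper we answer the question for a model of Jiang, Liu, Lou, Rosenthal, Shangguan, Wang and Wu \cite{jiang}, who analysed it for three particles in a square and for one particle in the plane.

\subsection{Background about Componentwise MCMC}

Let $\pi_n$ be a probability density on $\X=S^n$, where $S\subseteq\IR^2$, and let $q$ be a probability density on $S$. To {\it update} particle $i$ of a configuration $\bx$, we draw $y\sim q$, let $\bx'$ be $\bx$ with $x_i$ replaced by $y$, and move to $\bx'$ with probability
$$\min\Big\{1,\ \frac{\pi_n(\bx')\,q(x_i)}{\pi_n(\bx)\,q(y)}\Big\}.$$
One {\it iteration} updates particles $1,\dots,n$ in turn. We write $P$ for its transition kernel and $\|\cdot\|$ for total variation distance. The {\it mixing time} is
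$$\tmix=\min\Big\{t\ge1:\ \sup_{\bx\in\X}\|P^t(\bx,\cdot)-\pi_n\|\le1/4\Big\}.$$
It is standard that $\|P^t(\bx,\cdot)-\pi_n\|\le2^{-\lfloor t/\tmix\rfloor}$ for all $\bx$ and $t$. Thus a bound on $\tmix$ is a quantitative form of uniform ergodicity.

\subsection{The Model and Earlier Work}

For $n\ge2$ and $c_1,c_2>0$, the target density is
\begin{equation}\label{model}
\pi_n(\bx)\ \propto\ \exp\Big(-c_1\sum_{i=1}^n|x_i|-c_2\sum_{i<j}\frac1{|x_i-x_j|}\Big),
\end{equation}
where $S$ is either $U=[0,1]^2$ or $\IR^2$. For $S=U$, uniform proposals and $n=3$, Theorem~1 of \cite{jiang} gives the convergence bound $(1-\epsilon)^t$ with $\epsilon=0.48\,e^{-8.49c_1-19.76c_2}$. That paper leaves larger $n$ open, and its method produces an $\epsilon$ which is exponentially small in $c_2n^2$ or worse.

The density \eqref{model} is a Riesz gas. Poincar\'e or log-Sobolev inequalities uniform in $n$ were recently proved for several other Coulomb and Riesz gases by Becker and Menegaki \cite{bm}, Rosenzweig \cite{ros}, and Guillin, Liu, Nectoux and Wu \cite{glnw}. These concern Langevin dynamics in the mean-field scaling, which here means $c_2=O(1/n)$. For birth-death dynamics, Kondratiev, Kuna and Ohlerich \cite{kko} obtained a spectral gap from a lower bound on the Fourier transform of $1-e^{-\psi}$, where $\psi$ is the pair potential. G\"obel et al.\ \cite{gobel} developed this into mixing bounds. Those results require $1-e^{-\psi}$ to be integrable, which fails for \eqref{model}. We know of no earlier polynomial mixing bound for \eqref{model} with $c_2=n^{-b}$ and $b<1$, and of no earlier superpolynomial lower bound.

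\subsection{Background about Overlap and Variance Conditions}

For explicit bounds we use the pairwise, or ``pseudo-small'', form of minorization \cite{rr}.

\paragraph{Proposition 1:} If $\|P(\bx,\cdot)-P(\bx',\cdot)\|\le1-\epsilon$ for all $\bx,\bx'\in\X$, then $\|P^t(\bx,\cdot)-\pi_n\|\le(1-\epsilon)^t$ for all $\bx$ and $t$.

\medskip
For polynomial bounds we instead establish the {\it variance condition}
\begin{equation}\label{var}
\Var_{\pi_n}(F)\ \le\ 5\sum_{i=1}^n\E_{\pi_n}\big[\Var_i(F)\big],\qquad F\in L^2(\pi_n),
\end{equation}
where $\Var_i$ is the conditional variance given all particles except the $i$th. It says that the random-scan Gibbs sampler has spectral gap at least $1/(5n)$, which is within a factor 5 of the gap for independent particles.

\subsection{Organisation of the Paper}

Section~2 treats the square and contains the main result, Theorem~2. Section~3 treats the plane. Section~4 gives the criterion for \eqref{var} which is used in both cases. All proofs are in Section~5.

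\section{Particles in a Square: the Mixing Threshold}

In this section $S=U$ and $q$ is uniform. This is the algorithm of \cite[Section~2]{jiang}, with any number of particles.

\medskip\noindent{\bf Theorem 1.} For all $n\ge2$, $c_1,c_2>0$ and $\bx\in U^n$,
$$\|P^t(\bx,\cdot)-\pi_n\|\le(1-\epsilon)^t,\qquad\text{where}\quad\epsilon=e^{-0.77\,c_1n-3.29\,c_2n(n-1)}.$$

For $n=3$ this gives $\epsilon=e^{-2.31c_1-19.74c_2}$, which exceeds the value in \cite{jiang} for all $c_1$ and $c_2$. When $c_1=c_2=1/10$, the distance is below $0.01$ after 40 iterations, compared with 163 there.

\medskip\noindent{\bf Remark.} Theorem~1 of \cite{jiang} is stated as a one-step minorization $P(\bx,\cdot)\ge\epsilon Q(\cdot)$ on all of $\X$. No such minorization exists, because a particle awaiting its update can block any proposed position (see Section~5.1). Theorem~1 shows that the convergence bound deduced from it is nevertheless true.

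\medskip
To describe large $n$, we regard $\IR^2$ as a plane in $\IR^3$, and let $\mathcal K=[0,\infty)^2\times\{0\}$. Define $\nu>0$ by letting $\nu(\nu+1)$ be the lowest Dirichlet eigenvalue of the Laplacian on the slit unit sphere $\mathbb S^2\setminus\mathcal K$, and put
$$a=\frac1{1+\nu}.$$
Numerically $\nu\approx0.2966$ \cite{ml}, so $a\approx0.771$. The proofs do not use these numerical values.

\medskip\noindent{\bf Theorem 2.} For each $c_1>0$ there are constants $c,C,n_0>0$ such that:

\smallskip\noindent{\bf (a)} If $n\ge2$ and $c_2\le c\,n^{-a}(\log n)^{a-1}$, then \eqref{var} holds, and
$$\tmix\ \le\ Cn^3(1+c_2n)^{2/\nu}(\log n+c_2n)\ =\ O(n^{4+a}).$$
{\bf (b)} If $n\ge n_0$, then for every $c_2>0$,
$$\tmix\ \ge\ c\,n^{-4}\exp(c\,c_2n^a).$$

Thus the boundary between polynomial and superpolynomial mixing is at $c_2=n^{-a}$, up to logarithmic factors. For example, mixing is polynomial when $c_2=n^{-4/5}$, but not when $c_2=n^{-3/4}$ or when $c_2$ is fixed.

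The heuristic reason for the exponent is as follows. A charged square plate carries a fraction of order $\ell^{1+\nu}$ of its charge within distance $\ell$ of a corner. So the particles near a corner are about $n^{-a}$ apart, and they freeze once their interaction energy $c_2n^a$ is large.

\medskip\noindent{\bf Remark.} The proof of (b) applies to any algorithm whose updates preserve $\pi_n$ and move one particle, including the Gibbs sampler. It shows that one particular particle stays trapped near a corner. So it concerns the labelled state space $U^n$ of \cite{jiang}, and does not show that symmetric functionals converge slowly.

\section{Many Particles in $\IR^2$: Uniform Ergodicity}

Now let $S=\IR^2$. For one particle with proposals on an annulus, \cite{jiang} proves geometric ergodicity, and an explicit $O(1/t)$ bound for time-averaged distributions. We do not analyse that proposal. We keep the algorithm of Section~1.1, with
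$$q(y)\ \propto\ \exp\big(-c_1|y|/\sqrt n\big).$$

\noindent{\bf Theorem 3.} For every $n\ge2$, this chain satisfies:

\smallskip\noindent{\bf (a)} For all $c_1,c_2>0$ and all $\bx$, we have $\|P^t(\bx,\cdot)-\pi_n\|\le(1-\epsilon)^t$ with $\epsilon=\exp\big(-(2+1.5\,c_1c_2)\,n^{3/2}\big)$.

\smallskip\noindent{\bf (b)} There are absolute constants $c,C>0$ such that if $c_1c_2\le c/\log^2n$, then \eqref{var} holds and $\tmix\le Cn^{9/2}\log^2n$.

\medskip\noindent{\bf Remark.} The range in (b) exceeds the mean-field scale by a factor $n/\log^2n$. We have no matching lower bound in the plane, and polynomial mixing for fixed $c_1c_2$ remains open.

\section{Variance Bounds and Charge Spreading}

Write $g(z)=1/|z|$ and $g_r(z)=(|z|^2+r^2)^{-1/2}$. We say that the {\it $(r,A)$-spreading condition} holds if for each $y\in S$ there is a probability measure $\kappa_y$, measurable in $y$, which is a mixture of uniform distributions on discs of radius $r$ contained in $S$, and satisfies
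\begin{equation}\label{spread}
c_1\!\int|z|\,\kappa_y(dz)\le c_1|y|+A,\qquad
c_2\,(g*\kappa_y)(z)\le c_2\,g_r(z-y)+\frac An\quad(z\in S).
\end{equation}
In words, a particle can be smeared over discs of radius $r$ at a bounded cost in energy, wherever the other particles are. For a list $\tau$ of at most $n-1$ points of $S$, let
$$W_\tau(y)=c_1|y|+c_2\sum_{z\in\tau}g(y-z),\qquad Z_\tau=\int_Se^{-W_\tau},\qquad\phi_\tau=e^{-W_\tau}/Z_\tau.$$

\noindent{\bf Theorem 4.} Suppose that the $(r,A)$-spreading condition holds.

\smallskip\noindent{\bf (a)} For every such $\tau$, we have $\phi_\tau\le e^{2A}/(\pi r^2)$.

\smallskip\noindent{\bf (b)} There is $c_A>0$, depending only on $A$, such that \eqref{var} holds whenever $c_2\log n\le c_Ar$.

\medskip
The proof of (b) draws on several known methods. We use the matrix trickle-down induction of Abdolazimi, Liu and Oveis Gharan \cite{alo}, which extends that of Oppenheim \cite{opp}, followed by the local-to-global induction of \cite{ccl,al}. The base case exploits near-positivity of a Fourier transform, as in \cite{kko}. The estimate which makes the induction close is a bound on the particle density, uniform over the positions of any fixed particles (Lemma~5). Its proof adapts Thoma's averaging method for Coulomb gases \cite{thoma1,thoma2}. Since $g$ is not superharmonic in the plane, we average over the measures $\kappa_y$ in place of spheres.

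\section{Theorem Proofs}

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $c_1$ in Sections~5.2 and~5.3, and on $A$ in Section~5.5. The proof of Theorem~4 does not use Theorems~1--3.

In both settings, $\pi_n(\bx)=Z^{-1}e^{-H(\bx)}\prod_iq(x_i)$, where
$$H(\bx)=\sum_iV(x_i)+c_2\sum_{i<j}g(x_i-x_j).$$
Here $V(y)=c_1|y|$ in the square and $V(y)=(1-n^{-1/2})c_1|y|$ in the plane. Since $V\ge0$, we have $Z\le1$. With the other particles at their current positions, put $H_i(y)=V(y)+c_2\sum_{j\ne i}g(y-x_j)$. A proposal $y$ is then accepted with probability $\min\{1,e^{H_i(x_i)-H_i(y)}\}$, taken to be 1 if $H_i(x_i)=\infty$.

For a set $B\subseteq\IR^2$ and a probability density $f$, comparison with a disc centred at the singularity gives
\begin{equation}\label{rearr}
\int_Bg(y-z)\,dy\le2\sqrt{\pi\,\Leb(B)},\qquad g*f\le2\sqrt{\pi\sup f}.
\end{equation}

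\subsection{Proof of Theorem 1}

Any two points of $U$ have $g(y-z)\ge2^{-1/2}$. So a proposal $y$ is accepted with probability at least $\exp(-H_i(y)+c_2(n-1)2^{-1/2})$. Consider the event that all $n$ proposals are accepted. It shows that $P(\bx,\cdot)$ and $P(\bx',\cdot)$ both dominate the measure on $U^n$ with density
$$\exp\Big(-c_1\sum_i|y_i|-c_2\sum_{i<j}\Big[g(y_i-y_j)+\max\{g(y_i-x_j),g(y_i-x_j')\}-\sqrt2\Big]\Big).$$
We bound its mass below by Jensen's inequality, using the standard integrals
\begin{align*}
\int_U|y|\,dy&=\tfrac13\big(\sqrt2+\log(1+\sqrt2)\big)<0.77,\\
\int_U\!\int_Ug(y-z)\,dy\,dz&=4\log(1+\sqrt2)-\tfrac43(\sqrt2-1)<2.974.
\end{align*}
For the maximum, split $U$ according to which of $x_j,x_j'$ is nearer. By \eqref{rearr}, its integral is at most $2\sqrt{2\pi}<5.014$. As $2.974+5.014-\sqrt2<6.58$, the mass is at least $\epsilon$, and Proposition~1 applies. \qed

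\medskip
To justify the remark after Theorem~1, suppose $P(\bx,\cdot)\ge\epsilon Q$ for all $\bx$, with $\epsilon>0$. Choose a countable dense $D\subset U$ containing no atom of any one-particle marginal of $Q$. For $\bx\in D^n$, the measure $Q$ is carried by configurations in which every particle has moved. Hence $Q$ has a density, which for almost every $\by$ is at most $\epsilon^{-1}e^{H_1(x_1)-H_1(y_1)}$ for all $\bx\in D^n$. Fix $x_1$ distinct from $y_1,x_3,\dots,x_n$, and let $x_2\to y_1$ within $D$. The bound tends to 0, so $Q=0$, a contradiction.

\subsection{Proof of Theorem 2 (a)}

By Lemma~3 below, for every $c_2>0$ the spreading condition holds with
$$r=\min\{1/4,\ (c_2n)^{-1/\nu}\},\qquad A=\sqrt2\,c_1+C.$$
So by Theorem~4(a), for every $c_2>0$,
\begin{equation}\label{supphi}
\phi_\tau\le C(1+c_2n)^{2/\nu}.
\end{equation}
Also $c_2/r=\max\{4c_2,\ (c_2n^a)^{1/(1-a)}\}$. If the constant $c$ in the hypothesis is small, then $c_2\log n\le c_Ar$, and Theorem~4(b) gives \eqref{var}. Now apply Lemma~1 below, with $\alpha^{-1}=C(1+c_2n)^{2/\nu}$ and $E\le Cn(1+c_2n)$. Since $c_2n=O(n^{1-a})$ and $(1-a)/\nu=a$, the result follows. \qed

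\medskip
We used a lemma which converts \eqref{var} into a mixing time. Its first step is the usual minorization for independence samplers \cite{mt}, and its second is a scan comparison of the kind in \cite{gm}.

\paragraph{Lemma 1.} In the square or the plane, suppose that \eqref{var} holds, and that $\alpha\phi_\tau\le q$ for all lists $\tau$ of $n-1$ points, where $0<\alpha<1$. Let $E=n\int Vq+c_2n^2\sup(g*q)$. Then, with $C$ absolute,
$$\tmix\le Cn^2\alpha^{-1}\big(n\log(n/\alpha)+E\big).$$

\begin{proof}
Let $P_i$ be the update of particle $i$, and let $G_i$ be conditional expectation given the other particles $\tau$. An accepted move has density
$$\min\{q(y),\ \phi_\tau(y)q(x_i)/\phi_\tau(x_i)\}\ge\alpha\phi_\tau(y).$$
Hence $P_i=\alpha G_i+(1-\alpha)R_i$, where $R_i$ is a $\pi_n$-preserving Markov kernel with $R_iG_i=G_iR_i=G_i$. In $L^2(\pi_n)$ this gives
$$\|P_if\|_2^2\le\|f\|_2^2-\alpha\|f-G_if\|_2^2,\qquad\|f-P_if\|_2\le2\|f-G_if\|_2.$$

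Let $f_0$ have mean zero, and put $f_i=P_if_{i-1}$ and $d_i=\|f_{i-1}-G_if_{i-1}\|_2$. Then $\|f_0-G_jf_0\|_2\le d_j+\|f_0-f_{j-1}\|_2\le2\sum_id_i$. By \eqref{var} and Cauchy--Schwarz, $\|f_0\|_2^2\le20n^2\sum_id_i^2$. Therefore
\begin{equation}\label{contract}
\|f_n\|_2^2\le\Big(1-\frac\alpha{20n^2}\Big)\|f_0\|_2^2.
\end{equation}
Each $P_i$ is self-adjoint, so $f_0\mapsto f_n$ is the action of one iteration on densities relative to $\pi_n$.

Now start from any $\bx$, and run $s=\lceil\alpha^{-1}\log(20n)\rceil$ iterations to reach $X_s$. After particle $i$ is updated with proposal $Y$, the value of $H_i$ at its position is at most $H_i(Y)$, whether or not $Y$ was accepted. In the last iteration, these $n$ values together include every term of $H(X_s)$. Hence $\E H(X_s)\le E$. Each proposal is accepted with conditional probability at least $\alpha$. So with probability at least $0.9$, every particle has moved and $H(X_s)\le20E$.

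On this event, $X_s$ is one of $s^n$ vectors of proposals, each of which has law $q^{\otimes n}$. Since $Z\le1$, the law of $X_s$ conditioned on the event has density at most $2s^ne^{20E}$ relative to $\pi_n$. By \eqref{contract},
$$\|P^{s+t}(\bx,\cdot)-\pi_n\|\le0.1+\big(2s^ne^{20E}\big)^{1/2}e^{-\alpha t/(40n^2)},$$
which gives the claim.
\end{proof}

The spreading measures come from classical potential theory in $\IR^3$ (see \cite{ps}). Let $\varphi>0$ be the first Dirichlet eigenfunction on $\mathbb S^2\setminus\mathcal K$, and put $u(z)=|z|^\nu\varphi(z/|z|)$. Then $u$ is continuous, vanishes on $\mathcal K$, and is positive and harmonic elsewhere.

For a closed square $Q\subset\IR^2$, let $h_Q(z)$ be the probability that Brownian motion from $z\in\IR^3$ never hits $Q$. Let $\omega_z$ be its hitting distribution, which has mass $1-h_Q(z)$. The function $h_Q$ is continuous, vanishes on $Q$, and is harmonic elsewhere. Since $g$ is positive and superharmonic in $\IR^3$,
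\begin{equation}\label{balayage}
g*\omega_z\le g(\cdot-z).
\end{equation}

\paragraph{Lemma 2.} We have $u(z)\le C\,\dist(z,\mathcal K)^\nu$. If $Q$ has side $\ell$, then $h_Q(z)\le C(\dist(z,Q)/\ell)^\nu$.

\begin{proof}
Let $0\le f\le1$ be continuous and subharmonic on the closed unit ball, and vanish on $\mathcal K$. Then $f$ is at most the bounded harmonic function on the slit ball with boundary values 1 on the sphere and 0 on $\mathcal K$. By separation of variables, that function is $\sum_j\langle1,\varphi_j\rangle|z|^{\nu_j}\varphi_j(z/|z|)$, where the $\varphi_j$ are orthonormal Dirichlet eigenfunctions and $\nu_j\ge\nu$. So the root mean square of $f$ on the sphere of radius $s$ is at most $s^\nu$. Averaging over $B(z,|z|)\subset B(0,2|z|)$ gives $f(z)\le8(2|z|)^\nu$ for $|z|\le1/2$. This is trivially true for larger $|z|$.

For $u$, we may assume $|z|=1$ by homogeneity. Apply the estimate around the point $p\in\mathcal K$ nearest to $z$, noting that $p+\mathcal K\subseteq\mathcal K$ and that $u$ is bounded on $B(0,2)$. For $h_Q$, apply it at scale $\ell/2$ around the point $p\in Q$ nearest to $z$. This is possible because $Q$ contains a quarter disc of radius $\ell/2$ with vertex $p$.
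\end{proof}

\paragraph{Lemma 3.} For $0<r\le1/4$ and $y\in U$, there is a mixture $\kappa_y$ of uniform distributions on discs of radius $r$ in $U$, measurable in $y$, with $g*\kappa_y\le g_r(\cdot-y)+Cr^\nu$ on $\IR^2$.

\begin{proof}
Let $\lambda_r$ be uniform on the disc of radius $r$ about 0. The planar Laplacian satisfies $\Delta g_t=g_t^3-3t^2g_t^5\le g_t^3$, and $g_{2r}(z')\le2g_{2r}(z)$ when $|z-z'|\le r$. The mean of a function over a disc of radius $r$ exceeds its central value by at most $r^2/8$ times the supremum of its Laplacian there. Hence
\begin{equation}\label{smooth}
g_{2r}*\lambda_r\ \le\ g_{2r}+r^2g_{2r}^3\ \le\ g_r,
\end{equation}
where the last step uses convexity of $t\mapsto t^{-1/2}$.

Take $Q=[r,1-r]^2$ and $z=(y,2r)\in\IR^3$, so that $\dist(z,Q)\le3r$. Let $\omega$ be $\omega_z$ plus $h_Q(z)$ times the uniform distribution on $Q$. This is a probability measure on $Q$. By \eqref{balayage}, \eqref{rearr} and Lemma~2, $g*\omega\le g_{2r}(\cdot-y)+Cr^\nu$ on $\IR^2$. By \eqref{smooth}, we may take $\kappa_y=\omega*\lambda_r$.
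\end{proof}

\subsection{Proof of Theorem 2 (b)}

Put $R=n^a$ and $\Gamma=c_2R$, so that $n=R^{1+\nu}$. Rescale the particles to $\xi_i=Rx_i\in\Lambda=[0,R]^2$, and let $w_i(z)=\sum_{j\ne i}g(z-\xi_j)$. For a small absolute constant $\varepsilon$, call a configuration {\it good} if
$$w_i(\xi_i)\le\min_\Lambda w_i+\varepsilon^2\quad\text{for every }i.$$
Given the other particles, $x_i$ has density proportional to $e^{-c_1|y|-\Gamma w_i(Ry)}$. Where the $i$th condition fails, this density is at most $e^{\sqrt2c_1-\varepsilon^2\Gamma}$ times its supremum. Using \eqref{supphi} and $c_2n=\Gamma R^\nu$, we get
\begin{equation}\label{bad}
\pi_n(\text{not good})\le CnR^2(1+\Gamma)^{2/\nu}e^{-\varepsilon^2\Gamma}\le Cn^3e^{-c\Gamma}.
\end{equation}

Call $\xi_i=(\xi_{i1},\xi_{i2})$ a {\it wall particle} if $\xi_{i2}<\varepsilon$. By Lemma~4 below, a good configuration has a unique leftmost wall particle, and its index cannot change in an update between good configurations. By symmetry, the good configurations with any given index have probability at most $1/n$.

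Run the chain from $X_0\sim\pi_n$ for $t=\tmix$ iterations. The probability that $X_0$ and $X_t$ are both good with the same index is at most $1/n+1/4\le1/2$. So with probability at least $1/2$, one of the $nt+1$ configurations visited is not good. Each of them has law $\pi_n$. Hence $(nt+1)\,\pi_n(\text{not good})\ge1/2$, and \eqref{bad} gives the result. \qed

\medskip
It remains to prove a deterministic statement. Its first step follows the maximum-principle approach to separation of minimal energy points (cf.\ \cite{dahl}).

\paragraph{Lemma 4.} There are absolute constants $\varepsilon>0$ and $n_0\ge4$ such that for $n\ge n_0$, every good configuration has a unique leftmost wall particle. Its index is the same for any two good configurations which differ in only one particle.

\begin{proof}
All constants below are independent of $\varepsilon\le1$, which is chosen last.

\medskip\noindent{\bf Step 1: separation and forces.}
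Averaging over $\Lambda$ and using \eqref{rearr} gives $\min_\Lambda w_i\le2\sqrt\pi R^\nu$. By \eqref{balayage}, $w_i\ge(1-h_\Lambda)\min_\Lambda w_i$ on $\IR^3$. So by Lemma~2,
\begin{equation}\label{wlow}
w_i(z)\ge w_i(\xi_i)-1-C\,\dist(z,\Lambda)^\nu,\qquad z\in\IR^3.
\end{equation}
Taking $z=(\xi_i,1)$ gives $\sum_{j\ne i}(g-g_1)(\xi_i-\xi_j)\le C$. The terms are nonnegative and $g_1\le1$. Hence the particles are at least $4s$ apart, for an absolute $s\in(0,1/4]$. As they lie in a plane, it follows that
\begin{equation}\label{cube}
\sum_{j\ne i}|\xi_i-\xi_j|^{-3}\le C.
\end{equation}
On the ball $B(\xi_i,4s)\subset\IR^3$, the function $w_i-w_i(\xi_i)$ is harmonic, and is at least $-C$ by \eqref{wlow}. By Harnack's inequality and interior estimates, this function and its first two derivatives are bounded by $C$ on $\overline B(\xi_i,s)$.

Let $T(z)=z/|z|^3$ and $F_i=\nabla w_i(\xi_i)=\sum_{j\ne i}T(\xi_j-\xi_i)$. Then $|F_i|\le C$. For $\varepsilon\le s$, Taylor's theorem and goodness give
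\begin{equation}\label{force}
F_i\cdot e\le C\varepsilon\quad\text{whenever }|e|=1\text{ and }\xi_i-\varepsilon e\in\Lambda.
\end{equation}

\noindent{\bf Step 2: two interior particles near the corner.}
Let $w=\sum_jg(\cdot-\xi_j)$ and $\mu=\max_iw_i(\xi_i)$, and let $\Omega=\IR^3\setminus\bigcup_j\overline B(\xi_j,s)$. By Step~1, $w\le\mu+C_0$ on $\partial\Omega$ for some constant $C_0$. By the maximum principle, the harmonic function $v=\mu+C_0-w$ is nonnegative on $\Omega$. Goodness gives $w\ge\mu-1$ on $\Lambda$, so
\begin{equation}\label{vup}
v\le C_0+1\quad\text{on }\Lambda\cap\Omega.
\end{equation}
Now $\mu\ge(n-1)/(\sqrt2R)\ge R^\nu/2$, while $w\le R^\nu/4$ on the sphere $|z|=6R$. Thus $v\ge cu$ on that sphere. On $\partial\Omega$ we have $u\le C$ by Lemma~2. A second use of the maximum principle gives $v\ge cu-C$ on $\Omega\cap B(0,6R)$.

Suppose $8\le t\le R$, and that the disc with centre $(t,t)$ and radius $t/4$ contains no particle. Then the vertical cylinder of radius $t/8$ about $(t,t)$ lies in $\Omega$. Harnack's inequality in this cylinder gives
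$$v(t,t,0)\ge c\,v(t,t,t)\ge c\,t^\nu-C.$$
By \eqref{vup}, $t$ is bounded. So there is an absolute $L\ge8$ such that, when $R\ge6L$, there are particles
$$\zeta\in[3L/4,\,5L/4]^2\qquad\text{and}\qquad\zeta'\in[3L,\,5L]^2.$$

\noindent{\bf Step 3: a wall particle near the corner.}
Let $0<\delta\le1/2$ and $M=2L/\delta$, and let $i$ minimise $\delta\xi_{i1}+\xi_{i2}$. Comparison with $\zeta$ shows that the minimum is below $2L$. So $\xi_{i1}\le M$ and $\xi_{i2}\le2L$. Every particle contributes nonnegatively to $\delta F_{i1}+F_{i2}$, and keeping only $\zeta'$ gives
$$\delta F_{i1}+F_{i2}\ge L/|\zeta'-\xi_i|^3.$$
Suppose that $\xi_{i2}\ge\varepsilon$, so that $F_{i2}\le C\varepsilon$ by \eqref{force}. If $\xi_{i1}<\varepsilon$, we get $L/(8L)^3\le C\delta+C\varepsilon$. We fix $\delta$ so small that this is false for all $\varepsilon\le\delta$. If instead $\xi_{i1}\ge\varepsilon$, then $F_{i1}\le C\varepsilon$ too, so $L/(M+8L)^3\le C\varepsilon$. This is also false for small $\varepsilon$.

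Hence there is a wall particle with $\xi_{i1}\le M$. The first coordinates of wall particles differ by at least $3s$, so the leftmost one is unique.

\medskip\noindent{\bf Step 4: an empty strip.}
Suppose $\xi_{i1}\le M+1$ and $\xi_{i2}\le\beta\le1$. The particle $\zeta'$ contributes at least $2L/(M+9L)^3$ to $F_{i2}$. By \eqref{cube}, the others contribute at least $-C\beta$ in total. Fix $\beta$ so small that $F_{i2}\ge L/(M+9L)^3$. For small $\varepsilon$, \eqref{force} then forces $\xi_{i2}<\varepsilon$. Thus every particle in $[0,M+1]\times[0,\beta]$ is a wall particle.

\medskip\noindent{\bf Step 5: no jumps.}
Let $\xi$ and $\tilde\xi$ be good and differ only in particle $i$. If $i$ is the leftmost wall particle in neither, then their indices clearly agree. So by symmetry, assume that it is the leftmost wall particle of $\xi$.

Let $\xi_j=\zeta$ be given by Step~2 for $\xi$. Then $j\ne i$, and $\zeta$ is at distance more than 1 from the edges of $\Lambda$. So \eqref{force} gives $|F_j|\le C\varepsilon$ in both configurations. Subtracting,
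$$|T(\xi_i-\zeta)-T(\tilde\xi_i-\zeta)|\le C\varepsilon.$$
The map $T$ is a diffeomorphism of $\IR^2\setminus\{0\}$, and $1\le|\xi_i-\zeta|\le M+2L$. Therefore $|\xi_i-\tilde\xi_i|\le C\varepsilon$ when $\varepsilon$ is small. Choose $\varepsilon$ so that this is less than $\min\{s,\beta-\varepsilon\}$. By Step~4, $\tilde\xi_i$ is a wall particle. It is still the leftmost, because the other wall particles were at least $3s$ to the right of $\xi_i$.
\end{proof}

\subsection{Proof of Theorem 3}

Multiplying all positions by $c_1$ replaces $(c_1,c_2)$ by $(1,c_1c_2)$, so assume $c_1=1$. Then $q(y)=e^{-|y|/\sqrt n}/(2\pi n)$ and $\int Vq\le2\sqrt n$. As $g$ and $q$ are radially decreasing, $\sup(g*q)=(g*q)(0)=n^{-1/2}$.

For (a), a proposal $y$ is accepted with probability at least $e^{-H_i(y)}$. Argue as in Section~5.1, with reference measure $q^{\otimes n}$, and bound the maximum by the sum. The overlap is at least $\exp\big(-2n^{3/2}-3c_2\binom n2n^{-1/2}\big)\ge\epsilon$.

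For (b), we may assume $c_2\le1$. Let $r=1/\log n$ and $t=2r$. The hitting density of the plane from height $t$ is the Poisson kernel $k_t=t\,g_t^3/(2\pi)$, and $g*k_t=g_t$. Its mass outside the disc $|z|\le6n$ is at most $t/(6n)\le1/4$. Let $\omega$ be $k_t$ conditioned on that disc. Since $g_t\le1/t$,
$$g*\omega\le g_t+\frac1n,\qquad\int|z|\,\omega(dz)\le2t\int_0^{6n}\frac{ds}{\sqrt{s^2+t^2}}\le C.$$
By \eqref{smooth}, the translates of $\omega*\lambda_r$ satisfy the $(r,A)$-spreading condition with $A$ absolute. So Theorem~4(b) gives \eqref{var} when $c_2\log^2n\le c_A$.

Next, Jensen's inequality on the disc $|y|\le\sqrt n$, with \eqref{rearr}, gives $Z_\tau\ge e^{-3\sqrt n}$. Combining this with Theorem~4(a),
$$\phi_\tau(y)\le\min\big\{C\log^2n,\ e^{3\sqrt n-|y|}\big\}\le C(\log^2n)\,e^{-|y|/\sqrt n}.$$
The last step takes a geometric mean with weights $1-n^{-1/2}$ and $n^{-1/2}$. Now Lemma~1 applies with $\alpha^{-1}=Cn\log^2n$ and $E\le3n^{3/2}$. \qed

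\subsection{Proof of Theorem 4}

For $y\notin\tau$, the spreading condition \eqref{spread} gives
\begin{equation}\label{avg}
\int W_\tau\,d\kappa_y\le W_\tau(y)+2A-c_2\sum_{z\in\tau}(g-g_r)(y-z).
\end{equation}
By Jensen's inequality, $\phi_\tau(y)\le e^{2A}\int\phi_\tau\,d\kappa_y$. Since $\kappa_y$ has density at most $1/(\pi r^2)$, this proves (a).

For (b), put $\eta=c_2/r$. Given a list $\tau$ of $n-k$ points, let $\E_\tau$ refer to the conditional law of the remaining particles $X_1,\dots,X_k$. Its density is proportional to $\exp(-\sum_iW_\tau(x_i)-c_2\sum_{i<j}g(x_i-x_j))$. Let $p_\tau$ be the density of $X_1$, and write $\tau y$ for $\tau$ with $y$ appended. For $k\ge2$, define
$$m_\tau(y)=C_1c_2^2\int p_\tau(y)\,p_{\tau y}(z)\,\kappa_y(dz),$$
where $C_1$ is the constant of Lemma~6 below. The integrand is the joint density of $(X_1,X_2)$, so
\begin{equation}\label{mart}
m_\tau=\int m_{\tau x}\,p_\tau(x)\,dx\qquad(k\ge3).
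\end{equation}
By Lemma~5 below, applied to $\tau y$,
\begin{equation}\label{msmall}
m_\tau\le\frac\delta k\,p_\tau,\qquad\text{where }\delta=C\eta.
\end{equation}
Choose $c_A$ so small that Lemmas~5 and~6 apply and $32\,\delta\log n\le1$. In particular $\delta<1/20$.

\medskip\noindent{\bf Step 1: pair correlations.}
On $L^2(p_\tau)$, let $\Pi$ be the projection onto constants, and let $M_\tau$ be multiplication by $m_\tau/p_\tau$. Define
$$K_\tau f(x)=\E_\tau[f(X_2)\mid X_1=x]-\E_\tau f(X_1).$$
This is a self-adjoint contraction, with $K_\tau\Pi=0$ and $\langle f,K_\tau f\rangle=\Cov_\tau(f(X_1),f(X_2))$. Put $\theta_k=1+32\delta\sum_{j=3}^k1/j$, so that $\theta_k\le2$. We claim that, as quadratic forms,
\begin{equation}\label{claim}
K_\tau\preceq\Pi+\theta_kM_\tau.
\end{equation}
By \eqref{msmall}, applying this to centred functions gives
\begin{equation}\label{cov}
\Cov_\tau(f(X_1),f(X_2))\le\frac{2\delta}k\,\Var_\tau f(X_1).
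\end{equation}

For $k=2$, \eqref{claim} is Lemma~6. Let $k\ge3$, assume \eqref{claim} for $k-1$, and write $K=K_\tau$. Conditioning on $X_k$ gives
\begin{equation}\label{total}
\langle f,(K-K^2)f\rangle=\int\Cov_{\tau x}(f(X_1),f(X_2))\,p_\tau(x)\,dx.
\end{equation}
We use this identity twice.

First, bound the integrand by $\frac15\Var_{\tau x}f(X_1)$, using \eqref{cov} for $k-1$. This gives $K-K^2\preceq\frac15(I-K^2)$, so the spectrum of $K$ lies in $[-1,1/4]\cup\{1\}$. If 1 were in the spectrum, it would be isolated and hence an eigenvalue. Then $f(X_1)=f(X_2)$ almost surely for a nonconstant $f$. This is impossible, since the pair density is positive almost everywhere. Hence $K'=K-\Pi$ satisfies $K'\preceq\frac14I$.

Second, bound the integrand by \eqref{claim} for $k-1$. Since $\E_{\tau x}f(X_1)=\Pi f+Kf(x)$, equations \eqref{total} and \eqref{mart} give $K-2K^2-\Pi\preceq\theta_{k-1}M_\tau$. Therefore
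$$K'-2K'^2=K-2K^2-3\Pi\preceq\theta_{k-1}M_\tau.$$
Equivalently, $(\frac14I-K')^2\succeq\frac1{16}I-\frac12\theta_{k-1}M_\tau$, and the right side is nonnegative by \eqref{msmall}. The square root is operator monotone, and $\frac14-(\frac1{16}-\frac t2)^{1/2}\le t+8t^2$ for $0\le t\le1/8$. So
$$K'\preceq\theta_{k-1}M_\tau+8\theta_{k-1}^2M_\tau^2\preceq\theta_kM_\tau,$$
which proves \eqref{claim}.

\medskip\noindent{\bf Step 2: sums of one-particle functions.}
Since $\Var_\tau(\sum_if(X_i))\ge0$, we have $K_\tau\succeq-I/(k-1)$. For $k=2$, Lemma~6 improves this to $K_\tau\succeq-I/2$. If $f_1,\dots,f_k$ are centred and $\bar f$ is their average, then
$$\sum_{i\ne j}\langle f_i,K_\tau f_j\rangle=k(k-1)\langle\bar f,K_\tau\bar f\rangle-\sum_i\langle f_i-\bar f,K_\tau(f_i-\bar f)\rangle.$$
Put $\beta_2=1/2$, and $\beta_k=\max\{2\delta,1/(k-1)\}$ for $k\ge3$. Then by \eqref{cov},
\begin{equation}\label{linear}
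\Var_\tau\Big(\sum_if_i(X_i)\Big)\le(1+\beta_k)\sum_i\|f_i\|_2^2.
\end{equation}

\noindent{\bf Step 3: general functions.}
Let $B_k$ be the least constant such that $\Var_\tau F\le B_k\sum_{i\le k}\E_\tau\Var_iF$ for all $F$ and all lists $\tau$ of $n-k$ points. Thus $B_1=1$. For centred $F$, put $f_i(X_i)=\E_\tau[F\mid X_i]$. Then $\sum_i\|f_i\|_2^2=\E_\tau[F\sum_if_i(X_i)]$. So \eqref{linear} and Cauchy--Schwarz give $\sum_i\|f_i\|_2^2\le(1+\beta_k)\Var_\tau F$. Hence
\begin{align*}
k\,\Var_\tau F&=\sum_i\E_\tau\Var_\tau(F\mid X_i)+\sum_i\|f_i\|_2^2\\
&\le(k-1)B_{k-1}\sum_i\E_\tau\Var_iF+(1+\beta_k)\Var_\tau F.
\end{align*}
It follows that $1/B_k\ge(1-\frac{\beta_k}{k-1})/B_{k-1}$, and so
$$\frac1{B_n}\ge\frac12\prod_{k=3}^n\Big(1-\frac1{(k-1)^2}\Big)\Big(1-\frac{2\delta}{k-1}\Big)\ge\frac14(1-2\delta\log n)>\frac15.$$
This is \eqref{var}. \qed

\medskip
We finish with the two lemmas used above.

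\paragraph{Lemma 5.} If $\eta\le1$, then $k\,p_\tau\le C/(c_2r)$ for every $1\le k\le n$ and every list $\tau$ of $n-k$ points.

\begin{proof}
Let $\rho=kp_\tau$, and let $N^*\le k$ be the supremum of $\int_D\rho$ over discs $D\subseteq S$ of radius $r$. Then $\int\rho\,d\kappa_y\le N^*/(\pi r^2)$ for every $y$.

Fix $y\notin\tau$. Let $\sigma$ consist of $\tau$ and the $k-1$ particles drawn under $\E_{\tau y}$, and let $N_y$ be the number of these $k-1$ within distance $2r$ of $y$. From the form of the density,
$$\rho(z)/\rho(y)=\E_{\tau y}\,e^{W_\sigma(y)-W_\sigma(z)}.$$
Integrate against $\kappa_y(dz)$, and apply Jensen's inequality and \eqref{avg}. On the disc of radius $2r$ we have $g-g_r\ge(\frac12-\frac1{\sqrt5})/r\ge1/(20r)$. Hence
\begin{equation}\label{palm}
\frac\eta{20}\,\E_{\tau y}N_y\ \le\ 2A+\log\frac{N^*}{\pi r^2\rho(y)}.
\end{equation}
The left side is nonnegative, so $\rho\le e^{2A}N^*/(\pi r^2)$.

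To bound $N^*$, choose $D$ with $\bar N:=\int_D\rho\ge N^*/2$. Let $N$ be the number of $X_1,\dots,X_k$ in $D$, which has mean $\bar N$. Multiply \eqref{palm} by $\rho(y)$, integrate over $D$, and use $\log t\le t$. This gives
$$\frac\eta{20}(\bar N^2-\bar N)\le\frac\eta{20}\,\E_\tau[N(N-1)]\le2A\bar N+N^*\le(2A+2)\bar N.$$
So $N^*\le C/\eta=Cr/c_2$, as required.
\end{proof}

\paragraph{Lemma 6.} There is $C_1$, depending only on $A$, such that if $\eta$ is small enough, then $-\frac12I\preceq K_\tau\preceq\Pi+M_\tau$ for every list $\tau$ of $n-2$ points.

\begin{proof}
Write $\phi=\phi_\tau$ and $J=1-e^{-c_2g}$, and define
$$\mathcal B(f,h)=\iint f(x)h(y)\,\phi(x)\phi(y)\,\big(1-J(x-y)\big)\,dx\,dy,\qquad z_0=\mathcal B(1,1).$$
Then $\E_\tau[f(X_1)h(X_2)]=\mathcal B(f,h)/z_0$. By Theorem~4(a) and \eqref{rearr}, $J*\phi\le c_2\,g*\phi\le2e^A\eta\le1/8$. Hence $7/8\le z_0\le1$ and $p_\tau=\phi\,(1-J*\phi)/z_0\ge\frac78\phi$. The inequality $2f(x)f(y)\le f(x)^2+f(y)^2$ gives $\mathcal B(f,f)\ge-\frac18\int f^2\phi$. Applied to centred $f$, this proves the lower bound.

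For the upper bound, note that $1-e^{-1/|z|}-1/(|z|+\frac12)$ is bounded, and is $O(|z|^{-3})$ at infinity. So it has a finite norm $b_0$ in $L^1(\IR^2)$. Also $1/(|z|+\frac12)=\int_0^\infty e^{-t/2}e^{-t|z|}\,dt$ is positive definite. By scaling and Young's inequality,
$$\iint\psi(x)\psi(y)J(x-y)\,dx\,dy\ge-b_0c_2^2\int\psi^2,\qquad\psi\in L^1\cap L^2.$$
Put $\mathcal D(f,h)=b_0c_2^2\int fh\phi^2$. We have shown that the form $\mathcal B-\mathcal D$ is nonpositive on the hyperplane $\int f\phi=0$. So it is not positive definite on any two-dimensional subspace. Moreover $\mathcal D(1,1)\le C\eta^2\le z_0/4$, so $(\mathcal B-\mathcal D)(1,1)\ge3z_0/4$. The Gram determinant of $f$ and 1 for this form is therefore nonpositive, which gives
\begin{align*}
\mathcal B(f,f)-\mathcal D(f,f)&\le\frac4{3z_0}\big(\mathcal B(f,1)-\mathcal D(f,1)\big)^2\\
&\le\frac4{3z_0}\Big(\frac32\mathcal B(f,1)^2+3\mathcal D(f,f)\mathcal D(1,1)\Big)
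\le\frac{2\mathcal B(f,1)^2}{z_0}+\mathcal D(f,f).
\end{align*}
Dividing by $z_0$,
\begin{equation}\label{base}
\Cov_\tau(f(X_1),f(X_2))\le\big(\E_\tau f(X_1)\big)^2+3b_0c_2^2\int f^2\phi^2.
\end{equation}

Finally, \eqref{spread} gives $\int W_{\tau y}\,d\kappa_y\le W_\tau(y)+2A+\eta$. Since $Z_{\tau y}\le Z_\tau$ and $\phi_{\tau y}=p_{\tau y}$, Jensen's inequality yields $\phi(y)\le e^{2A+1}\int p_{\tau y}\,d\kappa_y$. Together with $\phi\le\frac87p_\tau$, this shows that $3b_0c_2^2\phi^2\le m_\tau$ for $C_1=4b_0e^{2A+1}$. So \eqref{base} gives the upper bound.
\end{proof}

\end{document}
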